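# The Limits of Exhaustive Search for Abduction in Schaefer's Framework

Claude

*Autonomous unpublished manuscript*

**Abstract.** Positive propositional abduction is fixed-parameter tractable in the number $n$ of variables, by exhaustive search. We determine for which finite Boolean constraint languages this search can be beaten when minimal explanations are to be listed. The dichotomy is unconditional. If a language is not Schaefer and a non-redundancy measure, its *switch number*, is superlinear, then some instances have $2^{n-o(n)}$ explanations of minimum size. For every other finite language there is an $\varepsilon>0$ such that all subset-minimal explanations can be listed, and both size-limited problems decided, in time $O((2-\varepsilon)^n)$. The boundary cuts through co-clones: it separates AND/NOT gates from OR/NOT gates. For non-Schaefer languages with polynomially superlinear switch number, such as 3-CNF, beating $2^n$ by an exponential factor for a size-limited problem would do the same for CNF-SAT with slightly superlinearly many clauses. Without a size limit, every finite language admits an $O((2-\varepsilon)^n)$ decision algorithm. On the way, we prove that Horn formulas of bounded width have $O((2-\varepsilon)^n)$ minimal keys.

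## 1 Introduction

Membership in FPT guarantees a running time $f(k)\cdot|I|^{O(1)}$, but leaves open how small $f$ can be. We ask this question for abduction. Here, one is given a knowledge base $KB$, hypotheses $H$ and manifestations $M$ over a set $V$ of $n$ variables. An explanation is a set $E\subseteq H$ that is consistent with $KB$ and, together with $KB$, entails $M$. The problem ABD asks for any explanation, while $\mathrm{ABD}_\le$ and $\mathrm{ABD}_=$ ask for one of size at most $s$ and exactly $s$.

Mahmood, Meier and Schmidt [15], continuing work of Fellows et al. [11], studied these problems for all Boolean constraint languages. For the parameters $|H|$, $|M|$ and $|E|$ they obtained varied landscapes, and showed for almost all languages that only the co-clone matters. For $|V|$, their landscape is flat: exhaustive search puts all three problems in FPT. They also proposed enumeration as the next topic. We show how far the result for $|V|$ can be improved.

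The closest earlier work is by Lagerkvist, Maizia and Schmidt [13]. For positive abduction without a size limit, they give a $2^n n^{O(1)}$ algorithm. They improve the base for some classes: languages with few, quickly enumerable models, finite 1-valid languages, and negative clauses of bounded width with implications. They prove a lower bound of $1.4142^n$ for 4-CNF under the Strong Exponential Time Hypothesis, and leave 3-CNF open. Later, they improved the base for abduction with literal hypotheses and boundedly many occurrences per variable [14]. Bliznets and Sagunov [5] beat $2^n$ for target set selection with bounded thresholds, a special case of size-limited Horn abduction.

Meanwhile, the Exponential Time Hypothesis has been refuted by subexponential algorithms for $k$-SAT (see [17]). Our main lower bound needs no hypothesis, and none of our proofs uses these algorithms.

We attach to a language $S$ a function $\mathrm{sw}_S(t)$. It measures how many constraints on $t$ control variables can be addressed individually so that they force a further variable to $0$. We call $S$ *tame* if $\mathrm{sw}_S(t)=O(t)$, and *wild* otherwise. Table 1 shows our results (Theorems 7, 11 and 13).

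| Finite language $S$ | Minimal explanations | $\mathrm{ABD}_\le$ and $\mathrm{ABD}_=$ | ABD |
|---|---|---|---|
| Schaefer or tame | all listed in time $O((2-\varepsilon)^n)$ | $O((2-\varepsilon)^n)$ | $O((2-\varepsilon)^n)$ |
| non-Schaefer and wild | $2^{n-o(n)}$ in the worst case | if $\mathrm{sw}_S(t)=\Omega(t^{1+\gamma})$, $0<\gamma\le1$: as hard as CNF-SAT with $\nu^{1+\gamma/20}$ clauses and $\nu=n-o(n)$ variables | $O((2-\varepsilon)^n)$ |

*Table 1: Results for the parameter $|V|$. The constant $\varepsilon>0$ depends on $S$. The algorithms are deterministic and use exponential space.*

Thus the flat landscape hides a boundary that Post's lattice cannot detect. The upper bounds in the first row show that our construction reaches every finite language for which $2^{n-o(n)}$ minimal explanations are possible. For Horn languages, this requires a bound on the number of minimal keys (Theorem 10) which, to our knowledge, is new.

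We use several known ideas. Selecting among many constraints with few auxiliary variables goes back to Calabro, Impagliazzo and Paturi [9], and encoding assignments by half-sized subsets of blocks to Cygan et al. [10]. The switch number is a variant of non-redundancy [3] and its conditional version [7]. The upper bounds use fingerprints as in the container method [1], representative families obtained by linear algebra (see [12]), and inclusion–exclusion over small sets [4]. Statements marked ($\star$) are proved in the appendix.

## 2 Preliminaries

**Constraints and $S$-formulas.** A *constraint language* $S$ is a finite set of Boolean relations. Throughout, $d\ge2$ bounds their arities. An $S$-constraint applies a relation of $S$ to variables, which may repeat. An $S$-formula is a conjunction of distinct $S$-constraints. The language is *Schaefer* if it is Horn, dualHorn, Krom or affine. A relation is *complementive* if it is closed under negating all coordinates. We need the following consequence of Post's lattice [6] and of the lemma on expressing equality in [15, Section 2.1].

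**Proposition 1.** *If $S$ is not Schaefer, then every relation that is 0-valid, 1-valid and complementive is definable by an $S$-formula with existentially quantified variables and without equality.*

**Abduction.** We identify an assignment with its set of true variables. An instance is $\langle V,H,M,KB\rangle$, where $KB$ is an $S$-formula, $H,M\subseteq V$ and $n=|V|$. The sets $H$ and $M$ may intersect. A set $E\subseteq H$ is an *explanation* if some model of $KB$ contains $E$, and every model that contains $E$ contains $M$. *Minimal* means subset-minimal. Every set between two nested explanations is an explanation. So an explanation $E$ is minimal if and only if no $E\setminus\{e\}$ is one. Tabulating all subsets of $V$ finds all explanations in time $2^nn^{O(1)}$.

**Thin families.** A family of subsets of $V$ is *thin* if it can be listed from the instance in time $O((2-\varepsilon)^n)$, where $\varepsilon>0$ depends only on $S$. For $\alpha\le1/2$, there are at most $2^{h(\alpha)n}$ sets of size at most $\alpha n$, where $h$ is the binary entropy. Hence, for fixed $c>0$, the sets whose size differs from $n/2$ by at least $cn$ form a thin family. We write $\mathbf 1$ for an all-ones assignment, and $\mathbf 1_{-p}$ for the same assignment with $p$ set to $0$.

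### 2.1 Switchboards

**Definition 2.** An *$S$-switchboard* of size $N$ on $t$ variables consists of $S$-constraints $C_1,\dots,C_N$ over $x,y_1,\dots,y_t$ and tuples $b_0,\dots,b_N\in\{0,1\}^t$ such that, for $1\le a\le N$,

- $C_a(1,b_a)$ is false and $C_a(0,b_a)$ is true, and
- $C_a(1,b_j)$ is true for all $j\in\{0,\dots,N\}\setminus\{a\}$.

The *switch number* $\mathrm{sw}_S(t)$ is the largest such $N$. The language $S$ is *tame* if $\mathrm{sw}_S(t)=O(t)$, and *wild* if $\mathrm{sw}_S(t)/t$ is unbounded.

Call a relation *linear over a field* if it is the set of 0/1 solutions of a system of linear equations over that field. The next lemma adapts the usual rank argument for non-redundancy.

**Lemma 3.** *Fix a field. In a switchboard on $t$ variables, at most $t+1$ of the relations $C_a(1,\cdot)$ are linear. In particular, $S$ is tame if $\{r\in R\mid r_i=1\}$ is linear for every $R\in S$ and every position $i$.*

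*Proof.* For each linear $C_a(1,\cdot)$, take one of its equations $\ell_a=0$ that $b_a$ violates. We have $\ell_a(b_j)=0$ for $j\ne a$, so these affine functions are linearly independent. The second claim follows because $x$ occurs in every $C_a$. ∎

**Example 4.** By Lemma 3, affine languages are tame, and so are 1-in-3 and 2-in-4. The language $\{x=y\wedge z,\ x\neq y\}$ is tame as well: setting any position of an AND gate to $1$ leaves linear equations.

In contrast, consider the constraints $x=y_i\vee z_j$ for all $i,j\le t/2$. Let $b_0=\mathbf 1$, and let $b_{ij}$ set exactly $y_i$ and $z_j$ to $0$. This is a switchboard of size $\lfloor t/2\rfloor^2$. The same tuples work for the clauses $\neg x\vee y_i\vee z_j$, and their complements work for $\mathrm{NAE}(x,y_i,z_j)$.

Let $\mathrm{NRD}_P(t)$ be the largest number of $P$-constraints on $t$ variables such that, for each of them, some assignment violates that constraint alone. We know of no effective characterisation of the Boolean relations with $\mathrm{NRD}_P(t)=O(t)$; see [8] for recent work. Any effective form of our criterion would provide one.

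**Proposition 5 ($\star$).** *From a Boolean relation $P$ one can construct a non-Schaefer language that is tame if and only if $\mathrm{NRD}_P(t)=O(t)$.*

## 3 Complexity results for abductive reasoning

We begin with a lemma that holds for all languages. It says that a thin family of candidates can be checked below $2^n$.

**Lemma 6 ($\star$).** *Let $S$ be a constraint language.*

1. *There is a thin family of models of $KB$ such that every model is contained in a member.*
2. *Let $\mathcal A$ be thin. For some $\varepsilon>0$, time $O((2-\varepsilon)^n)$ suffices to decide, for all $A\in\mathcal A$, $s\le n$ and $v\in V$, whether $A$ lies in a model with at least $s$ hypotheses, and whether $A$ lies in a model that omits $v$.*

Consequently, the explanations and the minimal explanations in a thin family again form thin families. For minimality, also test the sets $A\setminus\{e\}$.

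**Theorem 7.** *For every constraint language $S$ there is an $\varepsilon>0$ such that $\mathrm{ABD}(S)$ is decidable in time $O((2-\varepsilon)^n)$.*

*Proof.* If a model $\beta$ contains an explanation, then $\beta\cap H$ is an explanation. So test the sets $\beta\cap H$ for the models $\beta$ from Lemma 6(1). ∎

#### Hard cases

For a tuple $T\in X^\kappa$ and $E\subseteq X$, let $T[E]\in\{0,1\}^\kappa$ have a $1$ exactly where the entry of $T$ is not in $E$. The next lemma imposes many conditions on $E$ with few new variables.

**Lemma 8.** *Let $S$ be non-Schaefer, and let an $S$-switchboard of size $N\geq1$ on $t$ variables be given. Let $T_1,\dots,T_q\in X^\kappa$ be such that each element of $X$ occurs in at most $\Delta$ tuples. Let $f$ be a read-once $\{\wedge,\vee\}$-formula with $\kappa$ inputs. In polynomial time, one can construct an instance with $H=X\cup\{u\}$, $M=\{m\}$ and*
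$$|X|+O\big(t\,(N+\kappa q/N+\kappa^3\Delta^2)\big)$$
*variables whose explanations are exactly the sets $E\cup\{u\}$ with $E\subseteq X$ and $f(T_j[E])=0$ for all $j$. The hidden constant depends only on $S$.*

*Proof.* Say that two tuples *conflict* if some $T_j$ shares a variable with both. A tuple conflicts with at most $\kappa^2\Delta^2$ tuples, itself included. Colour the tuples greedily and cut the colour classes into pieces. This gives $G\le q/N+\kappa^2\Delta^2$ conflict-free groups of size at most $N$. Let $T_{g,a}$ be the $a$-th tuple of group $g$.

For every group $g$ and position $\rho\le\kappa$, introduce a tuple $y^{g,\rho}$ of $t$ fresh variables. Add the *switch constraints*
$$C_a\big(T_{g,a}(\rho),\,y^{g,\rho}\big)$$
for all tuples $T_{g,a}$ and all $\rho$. Let $\Psi(y)$ say that, for some tuple $T_{g,a}$,
$$f\big([y^{g,1}=b_a],\dots,[y^{g,\kappa}=b_a]\big)=1 .$$

A nondeterministic circuit of size $O(Nt+G\kappa t)$ expresses $\Psi$. It guesses $a$ in unary, and computes $b_a$ and the truth values of $a\le j$ for all $j\le N$ with $O(Nt)$ gates. It then spends $O(\kappa t)$ gates on each group. So $\Psi(y)\equiv\exists z\,\varphi(y,z)$ for a 3-CNF $\varphi$ of this size. Replace each clause $c(v_1,v_2,v_3)$ of $\varphi$ by
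$$(u=m)\ \vee\ c(v_1\oplus m,\,v_2\oplus m,\,v_3\oplus m).$$
This relation is 0-valid, 1-valid and complementive. By Proposition 1, we can express it over $S$ with $O(1)$ fresh variables. These formulas and the switch constraints make up $KB$. The new part imposes nothing if $u=m$, and imposes $\Psi(y)$ if $u=1$ and $m=0$.

Set all of $X$ to $1$ and every $y^{g,\rho}$ to $b_0$. This extends to a model with $u=m=1$, so all subsets of $H$ are consistent. It also extends to a model with $u=m=0$, so every explanation contains $u$. Hence $E\cup\{u\}$ is not an explanation if and only if some assignment containing $E$ satisfies both $\Psi$ and the switch constraints.

Suppose there is such an assignment, and let $T_{g,a}$ witness $\Psi$. Whenever $y^{g,\rho}=b_a$, the variable $T_{g,a}(\rho)$ is false, and so lies outside $E$. As $f$ is monotone, $f(T_{g,a}[E])=1$.

Conversely, let $f(T_{g,a}[E])=1$, and let $Z$ be the set of entries of $T_{g,a}$ outside $E$. Set $Z$ to $0$ and $X\setminus Z$ to $1$. In each group, at most one tuple meets $Z$. Put $y^{g',\rho}=b_{a'}$ if $T_{g',a'}(\rho)\in Z$ for some $a'$, and $y^{g',\rho}=b_0$ otherwise. The switch constraints hold by Definition 2, and $T_{g,a}$ witnesses $\Psi$. ∎

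#### Cases below $2^n$

There are two different reasons for having few minimal explanations. The first is tameness. The idea is that a small part of an explanation determines which constraints can still matter. Either many disjoint ones remain, and they exclude most candidates, or a few variables meet them all. The second alternative can repeat at most $d$ times.

**Lemma 9 ($\star$).** *If $S$ is tame, then there is a thin family that contains all minimal explanations.*

The second reason is that entailment proceeds by short rules. A *rule* $P\to h$ has *premises* $P\subseteq V$ and *head* $h\in V$. Given a set of rules, $\mathrm{cl}(E)$ is the least superset of $E$ that contains $h$ whenever it contains the premises of a rule $P\to h$. A *key* of $M$ is a set $E\subseteq V$ with $M\subseteq\mathrm{cl}(E)$.

**Theorem 10 ($\star$).** *For every $d$ there is an $\varepsilon>0$ with the following property. For any set of rules on $n$ variables with at most $d$ premises each, every $M$ has $O((2-\varepsilon)^n)$ minimal keys. They can be listed within the same time bound.*

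The number of rules is not restricted. The proof shows that a derivation from almost any set can be rerouted to avoid linearly many of its elements. The constant $\varepsilon$ must tend to $0$ as $d$ grows. To see this, take blocks of $2d$ variables, and let any $d$ variables of a block imply an element of $M$ private to that block.

### 3.1 Parameter $|V|$: minimal explanations

**Theorem 11.** *Let $S$ be a finite Boolean constraint language.*

1. *If $S$ is non-Schaefer and wild, then for every $\varepsilon\in(0,1)$ and all sufficiently large $n$, some instance with $n$ variables has at least $(2-\varepsilon)^n$ explanations of minimum size. This holds with $|M|=1$ and $H\cap M=\emptyset$.*
2. *Otherwise, there is an $\varepsilon>0$ such that all minimal explanations can be listed, and $\mathrm{ABD}_\le(S)$ and $\mathrm{ABD}_=(S)$ decided, in time $O((2-\varepsilon)^n)$.*

*Proof.* (1.) Fix an even $r$, and let $X$ consist of $\ell$ blocks of $r$ variables. Apply Lemma 8 with $f$ a conjunction and one tuple for each $(r/2+1)$-subset of a block. The explanations are the sets $E\cup\{u\}$ in which $E$ contains at least half of every block. Thus there are $\binom r{r/2}^\ell\ge(2^r/(r+1))^\ell$ of minimum size.

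Here $\kappa\le r$, $\Delta\le2^r$ and $q\le2^r\ell$. As $S$ is wild, we can fix a switchboard, independently of $\ell$, with $t/N$ so small that the term $O(t\kappa q/N)$ is at most $\ell$. The instance then has at most $(r+1)\ell+O(1)$ variables. Take $\ell$ as large as possible and pad to $n$ variables with unused hypotheses. This gives $(2^r/(r+1))^{n/(r+1)-O(1)}$ explanations of minimum size. Finally, $(2^r/(r+1))^{1/(r+1)}$ tends to $2$ as $r$ grows.

(2.) We first find a thin family that contains all minimal explanations. Lemma 9 covers the tame languages, and these include the affine ones.

Let $S$ be Horn, dualHorn or Krom. Compute in polynomial time all rules $P\to h$ with $|P|\le d$ and $KB\wedge P\models h$. If $E$ is consistent with $KB$, then $\mathrm{cl}(E)$ is exactly the set of variables entailed by $KB\wedge E$. For Horn formulas, this is forward chaining. In the other two cases, an entailed variable $h$ already follows from at most one element of $E$:

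- The models of a dualHorn formula are closed under union.
- If a set of literals, here $E\cup\{\neg h\}$, contradicts a Krom formula, then at most two of them already do.

All subsets of an explanation are consistent. So every minimal explanation is a minimal key of $M$, and Theorem 10 applies.

Now Lemma 6 extracts the minimal explanations, which also decides $\mathrm{ABD}_\le$. An explanation of size exactly $s$ exists if and only if some minimal explanation of size at most $s$ lies in a model with at least $s$ hypotheses. Lemma 6 tests this as well. ∎

With Example 4, we see that the base of the exponent depends on the chosen base of a co-clone.

**Corollary 12.** *The languages $\{x=y\wedge z,\ x\ne y\}$ and $\{x=y\vee z,\ x\ne y\}$ both generate the co-clone of all Boolean relations. The first allows only $O((2-\varepsilon)^n)$ minimal explanations for some $\varepsilon>0$, whereas the second allows $2^{n-o(n)}$.*

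### 3.2 Parameter $|V|$: size-limited explanations

A large output does not by itself make a decision problem hard. For polynomially superlinear switch numbers, however, Lemma 8 also gives a tight reduction.

**Theorem 13.** *Let $S$ be non-Schaefer with $\mathrm{sw}_S(t)=\Omega(t^{1+\gamma})$, where $0<\gamma\le1$. Suppose $\mathrm{ABD}_\le(S)$ or $\mathrm{ABD}_=(S)$ is decidable in time $O(c^n)$ for some $c>1$. Then satisfiability of CNF formulas with $\nu$ variables and at most $\nu^{1+\gamma/20}$ clauses, of any width, is decidable in time $c^{\nu+o(\nu)}$.*

*Proof.* Put $\delta=\gamma/20$ and $k=\lceil\nu^\delta\rceil$. We first apply Schuler's width reduction [18]. While some clause has more than $k$ literals, branch: either shorten it to its first $k$ literals, or set these literals to false. A path has at most $\nu^{1+\delta}$ steps of the first kind and $\nu/k$ of the second, so there are $2^{o(\nu)}$ leaves. Then branch on the $O(\nu^{1-\delta})$ variables that occur in more than $\nu^{3\delta}$ clauses. We may now assume that all clauses are nonempty and have width at most $k$, and that each variable occurs in at most $\nu^{3\delta}$ clauses.

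Let $p=\lceil\log\log\nu\rceil$, and let $r=p+O(\log p)$ be the least even number with $\binom r{r/2}\ge2^p$. Split the variables into $\ell=\lceil\nu/p\rceil$ parts of size at most $p$. Give each part a block of $r$ new variables, and a map from the $r/2$-subsets of the block onto the assignments of the part. The blocks form $X$, so $|X|=\nu+o(\nu)$. Let
$$f=\bigwedge_{i\le k}\ \bigvee_{j\le2^r}\ \bigwedge_{l\le r}z_{ijl}.$$
We create two kinds of tuples, repeating entries where an index range is too long.

- For each $(r/2+1)$-subset of a block, take a tuple in which every innermost conjunction ranges over that subset. These tuples force $E$ to contain at least half of each block.
- For each clause, let $i$ range over its literals. Let $j$ range over the $r/2$-subsets $A$ of the literal's block whose assignment falsifies the literal. Let $l$ range over the elements of that block outside $A$.

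If $E$ contains exactly half of each block, then a clause tuple $T$ has $f(T[E])=1$ if and only if the encoded assignment falsifies the clause. Apply Lemma 8 and put $s=1+r\ell/2$. No explanation is smaller than $s$, and one of size $s$ exists if and only if the formula is satisfiable.

It remains to count variables. We have $\kappa\le\nu^{\delta+o(1)}$, $\Delta\le\nu^{3\delta+o(1)}$ and $q\le\nu^{1+\delta+o(1)}$. Take $t=\lceil\nu^{1/4}\rceil$ and $N=\min\{\mathrm{sw}_S(t),t^2\}$. Exhaustive search finds such a switchboard in time $2^{O(t^3)}=2^{o(\nu)}$. The number of variables outside $X$ is at most
$$O(\nu^{3/4})+\nu^{1+2\delta-\gamma/4+o(1)}+\nu^{1/4+9\delta+o(1)}=o(\nu).\qquad∎$$

By Example 4, the theorem applies with $\gamma=1$ to 3-CNF, to NAE and to OR/NOT gates. We know of no $O((2-\varepsilon)^\nu)$ algorithm for CNF-SAT with $\nu^{1+\delta}$ clauses, for any fixed $\delta>0$. The recent $k$-SAT algorithms have exponent $L^{1-o(1)}$ on formulas of length $L$, so they do not directly provide one. Still, assuming that none exists is stronger than the usual hypothesis for unrestricted CNF-SAT, which remains open [17].

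## 4 Conclusion

We classified all finite Boolean constraint languages by whether they allow $2^{n-o(n)}$ minimal explanations. For those that do, no enumeration algorithm can improve the base $2$ of exhaustive search. For all others, the base can be improved, both for enumeration and for the size-limited problems. Mere existence of an explanation can always be decided with a base below $2$.

Three points remain open. First, our lower bound for the decision problems is a reduction, and it needs $\mathrm{sw}_S(t)=\Omega(t^{1+\gamma})$. For wild languages of slower growth, if there are any, we have only the enumeration bound. Second, we have not shown that tameness is decidable. By Proposition 5, this is at least as hard as recognising linear non-redundancy. Third, our constants $\varepsilon$ are very small. It would be interesting to find the true growth rate of the number of minimal keys, already for $d=2$.

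## A Omitted proof details

### A.1 Switchboards

*Proof of Proposition 5.* Let $S$ consist of 1-in-3, which makes it non-Schaefer, and of
$$R(x,v,v')\equiv(x\to P(v))\wedge\bigwedge_i(v_i\ne v_i').$$
Take $N$ non-redundant $P$-constraints on $t$ variables. Add a negated copy of each variable and turn each constraint into an $R$-constraint. Drop one constraint and use its violating assignment as $b_0$. This shows $\mathrm{sw}_S(2t)\ge\mathrm{NRD}_P(t)-1$.

Conversely, take a switchboard on $t$ variables. By Lemma 3, it has at most $t+1$ constraints over 1-in-3. Suppose $x$ occurs in an $R$-constraint $C_a$ outside the first position. Then $C_a$ implies $x\ne y_i$ for some $i$, so $y_i$ is true under $b_a$ and false under every other $b_j$. There are therefore at most $t$ such constraints. In all remaining constraints, the disequalities hold under every $b_j$, so their $P$-parts are non-redundant. Hence $\mathrm{sw}_S(t)\le\mathrm{NRD}_P(t)+2t+1$. ∎

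### A.2 Testing candidates

**Lemma 14.** *If $\mathcal A$ and $\mathcal B$ are thin, then the members of $\mathcal A$ that lie in some member of $\mathcal B$ form a thin family.*

*Proof.* Let $a=\lfloor(1/2-\delta)n\rfloor$. Call a set *low* if it has size at most $a$, and *high* if it has size at least $n-a$. The low and the high sets form thin families. Choose $\delta>0$ so small that $\mathcal A$ and $\mathcal B$ stay thin when we include all sets within Hamming distance $n-2a$ of their members.

By a downward pass through the high sets, mark those that lie in a member of $\mathcal B$. Let $A\in\mathcal A$ not be low. It lies in a member of $\mathcal B$ if and only if adding at most $n-2a$ elements to it can produce a member of $\mathcal B$ or a marked set. We try all these additions.

For low sets $A$, we treat the non-high and the high members of $\mathcal B$ separately. Replace each non-high member of size above $a$ by its subsets of size $a$. A downward pass through the low sets then finds all $A$ below a non-high member. The number of high members that contain $A$ is
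$$\sum_{Z\subseteq A}(-1)^{|Z|}g(Z),$$
where $g(Z)$ counts the high members whose complement contains $Z$. These complements are low. Both $g$ and the displayed sums are therefore computed by the usual coordinate-by-coordinate summation restricted to low sets, with $O(n)$ additions per low set [4]. ∎

*Proof of Lemma 6.* Branch on partial assignments. If setting all unassigned variables to $1$ gives a model, output it; it contains every model of this branch. Otherwise, pick a constraint that this extension violates, and let $j\le d$ be its number of unassigned variables. Branch over their $2^j-1$ assignments other than $\mathbf 1$. There are at most $(2^d-1)^{n/d}$ leaves, which proves (1).

For (2), apply Lemma 14 with $\mathcal B$ the listed models that contain at least $s$ hypotheses. Then apply it with $\mathcal B$ the list obtained by starting the branching from $v=0$. ∎

### A.3 Tame languages

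We first isolate a local pattern that tame languages cannot contain.

**Lemma 15.** *Let $C$ be an $S$-constraint whose variables are partitioned into $\{x\}$, $P$ and $W$. Suppose there are an assignment $z$ to $P$ and assignments $w$ and $w_p$ ($p\in P$) to $W$ such that $C(1,z,w)$ is false, while*
$$C(0,z,w),\qquad C(1,\mathbf 1,w),\qquad C(1,\mathbf 1,w_p),\qquad C(1,\mathbf 1_{-p},w_p)$$
*are true for all $p\in P$. Then $S$ is wild.*

*Proof.* Consider the grid $\{1,\dots,\ell\}^{P\cup\{*\}}$. A *$p$-line* consists of $\ell$ points that differ only in coordinate $p$. Introduce one variable for each $p$-line with $p\in P$, and a copy of $W$ for each $*$-line. For a point $a$, let $C_a$ be the copy of $C$ on $x$ and the variables of the lines through $a$.

The tuple $b_0$ assigns $1$ to all $p$-lines with $p\in P$, and $w$ to all $*$-lines. Obtain $b_a$ from $b_0$ by two changes for each $p\in P$:

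- The $p$-line through $a$ gets $z(p)$.
- Each $*$-line whose $P$-coordinates differ from those of $a$ exactly in coordinate $p$ gets $w_p$.

Under $b_a$, the constraint $C_a$ sees $(z,w)$. For another point $a'$ on the $p$-line through $a$, with $p\in P$, the constraint $C_{a'}$ sees $(\mathbf 1,w_p)$ or $(\mathbf 1_{-p},w_p)$. Every other constraint sees $\mathbf 1$ together with $w$ or some $w_p$. So we have a switchboard of size $\ell^{|P|+1}$ on at most $d\ell^{|P|}$ variables, for every $\ell$. ∎

*Proof of Lemma 9.* Let $\lambda\ge1$ satisfy $\mathrm{sw}_S(t)\le\lambda t$ for all $t\ge1$. Put $\eta=1-2^{-d}$ and $\alpha_d=1/4$. For $i=d-1,\dots,0$, put $\mu_i=\alpha_{i+1}/(2d)$, and choose $\alpha_i>0$ so small that

- $(1+2d\lambda)\alpha_i\le\alpha_{i+1}/2$, and
- there are at most $2^{-\alpha_in}\eta^{-\mu_in/2}$ pairs $(Y,B)$ of subsets of $V$ with $|Y|\le\alpha_in$ and $|B|\le2d\lambda\alpha_in$.

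The entropy bound makes this possible. We may assume $n\ge1/\alpha_0$.

Let $E$ be a minimal explanation, and let $\beta$ be a model containing it. For each $e\in E$, fix a model $\theta_e\supseteq E\setminus\{e\}$ that does not contain $M$. Then $e\notin\theta_e$. Let $U$ be the set of $e\in E$ for which $\theta_e\cup\{e\}$ is a model.

**The case $|U|\ge\alpha_0n$.** For $A\subseteq V$, let $F(A)$ be the set of $m\in M$ such that some model contains $(A\cup M)\setminus\{m\}$ but not $m$. For $e\in U$, the model $\theta_e\cup\{e\}$ contains $E$, and hence $M$. So $e\in M$ and $e\in F(E)$. Also $F(E)\subseteq E$, because $E$ entails $M$. Since $U\subseteq M$, we have $F(E\setminus U)=F(E)$, and therefore
$$E=(E\setminus U)\cup F(E\setminus U).$$
Either $|E|\ge(1+\alpha_0)n/2$ or $|E\setminus U|\le(1-\alpha_0)n/2$. Lemma 6 computes $F$ on all sets of the latter size. So all these $E$ lie in a thin family.

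**Calm constraints.** From now on, $|U|<\alpha_0n$. Let $Y,B\subseteq V$ be disjoint. For a constraint $C$ of $KB$, put $Z_C=\mathrm{var}(C)\setminus Y$. Write $C(z,y)$ for its value under assignments $z$ to $Z_C$ and $y$ to $Y$. Call $y$ *live* if, for every $C$, some $z$ makes $C(z,y)$ true. Let $L$ be the set of live $y$ such that $C(\mathbf 1,y)$ holds whenever $Z_C\subseteq B$. The restriction to $Y$ of any model containing $B$ lies in $L$.

Call $C$ *calm* for $(Y,B)$ if

- (a) $C(\mathbf 1,y)$ holds for all $y\in L$, and
- (b) for each $p\in Z_C\setminus B$, some $y\in L$ satisfies $C(\mathbf 1_{-p},y)$.

This notion does not refer to $E$, and can be tested in time $2^{|Y|}n^{O(1)}$.

*Claim 1. For every $Y$ there is a $B\subseteq E\setminus Y$ with $|B|\le d\lambda(|Y|+1)$ such that all constraints with $Z_C\subseteq E$ are calm.*

Let $\mathcal I$ be the set of constraints with $Z_C\subseteq E$. Choose a minimal $\mathcal J\subseteq\mathcal I$ such that every live $y$ that satisfies $C(\mathbf 1,y)$ for all $C\in\mathcal J$ does so for all $C\in\mathcal I$. By minimality, each $C\in\mathcal J$ has a live $y_C$ for which $C(\mathbf 1,y_C)$ is false, while $C'(\mathbf 1,y_C)$ is true for all other $C'\in\mathcal J$. Pick $z_C$ with $C(z_C,y_C)$ true.

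In $C$, replace the variables that $z_C$ sets to $0$ by $x$, and the rest of $Z_C$ by one new variable $u$, common to all constraints. Extend each $y_C$, and also $b_0=\beta|_Y$, by $u=1$. This is a switchboard on $|Y|+1$ variables, so $|\mathcal J|\le\lambda(|Y|+1)$.

Put $B=\bigcup_{C\in\mathcal J}Z_C$. Then (a) holds for every $C\in\mathcal I$. For (b), take $y=\theta_p|_Y$. It lies in $L$ because $B\subseteq E\setminus\{p\}\subseteq\theta_p$, and $\theta_p$ equals $\mathbf 1_{-p}$ on $Z_C$. This proves the claim.

*Claim 2. Let $C$ be calm for $(Y,B)$, let $\theta\supseteq B$ be a model, and let $e\in Z_C\setminus\theta$. Then $\theta\cup\{e\}$ satisfies $C$.*

Suppose not. Put $x=e$, $P=Z_C\setminus(B\cup\{e\})$ and $W=\mathrm{var}(C)\cap(Y\cup B)$. Let $z$ and $w$ be the restrictions of $\theta$ to $P$ and $W$. Let $w_p$ be the assignment given by (b), extended by ones on $B$. By (a) and (b), the hypotheses of Lemma 15 hold. This contradicts tameness.

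**The rounds.** Start with $Y_0=U$. In round $i=0,\dots,d-1$, we have $|Y_i|\le\alpha_in$. Take $B_i$ from Claim 1, so that $|B_i|\le2d\lambda\alpha_in$. A non-calm constraint has $Z_C\not\subseteq E$; in particular, $Z_C\ne\emptyset$. Greedily, in a fixed order, choose a maximal collection of non-calm constraints with pairwise disjoint sets $Z_C$. This collection depends only on $(Y_i,B_i)$.

If it has at least $\mu_in$ members, stop. At most $2^n\eta^{\mu_in}$ sets contain none of its sets $Z_C$, and $E$ is among them. Listing these sets for all pairs $(Y_i,B_i)$ with such a large collection takes time $2^n\eta^{\mu_in/2}n^{O(1)}$, by the choice of $\alpha_i$. So they form a thin family.

Otherwise, let $Y_{i+1}$ be the union of $Y_i$, $B_i$ and the chosen sets $Z_C$. Then $|Y_{i+1}|\le\alpha_{i+1}n$. By maximality, every non-calm constraint has a variable in $Y_{i+1}\setminus Y_i$.

Suppose we never stop, and let $e\in E\setminus Y_d$. As $e\notin U$, the assignment $\theta_e\cup\{e\}$ violates a constraint $C$, which must contain $e$. At most $d-1$ variables of $C$ lie in $Y_d$, so $C$ is calm in some round $i$. But $B_i\subseteq E\setminus\{e\}\subseteq\theta_e$, which contradicts Claim 2. Hence $E\subseteq Y_d$ and $|E|\le n/4$. These sets form a thin family, too. ∎

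### A.4 Minimal keys

**Lemma 16.** *For every $d\geq 1$ there are $c,\varepsilon>0$ with the following property. For any set of rules with at most $d$ premises each, all but $O((2-\varepsilon)^n)$ sets $E\subseteq V$ have a subset $E_0$ with $|E\setminus E_0|\ge cn$ and $\mathrm{cl}(E)\setminus E\subseteq\mathrm{cl}(E_0)$.*

*Proof.* We associate with each $E$ a table of rules, taken from a small collection that does not depend on $E$. A concentration bound then holds for all these tables at once.

Put $c=3^{-1-2d4^d}/8$ and $J=\lceil d^2/c\rceil$. Choose $k$ so large that $K=(dk+2)^d$ satisfies
$$K(dK+1)^d(1-2^{-d})^k\le c/d .$$
Let $\alpha_0=1/2$. The constants $\alpha_1,\dots,\alpha_J>0$, with $\alpha_{i+1}\le\alpha_i/2$, are fixed one after another in Step 3. Put $\Lambda_i=\lceil2dK/\alpha_i\rceil$.

**Step 1: heavily used variables.** Fix $E$. Order $\mathrm{cl}(E)\setminus E$ as $h_1,h_2,\dots$ so that each $h_j$ is the head of a rule $r_j$ with premises in $E\cup\{h_1,\dots,h_{j-1}\}$. The *load* of a variable is the number of rules $r_j$ that have it as a premise. The total load is at most $dn$.

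Rank the variables by decreasing load. For some $i<J$, those with rank in $(\alpha_{i+1}n,\alpha_in]$ have total load at most $dn/J\le cn/d$. Let $Y$ be the set of variables with rank at most $\alpha_{i+1}n$. Then
$$\text{every }W\subseteq V\setminus Y\text{ with }|W|\le\alpha_in/2\text{ has total load at most }cn/d. \tag{1}$$

For a rule $r$, let $X(r)$ be its set of premises outside $Y$. Give $y\in Y$ the weight $w(y)=0$ if $y\in E$, $w(y)=2^j$ if $y=h_j$, and $w(y)=2^{n+1}$ otherwise. Let $w(r)$ be the total weight of the premises of $r$ in $Y$. Since $w(r_j)<2^j$,
$$\text{if }w(r)\le w(r_j),\text{ then the premises of }r\text{ in }Y\text{ lie in }E\cup\{h_1,\dots,h_{j-1}\}. \tag{2}$$

**Step 2: tables.** Fix distinct reals $a_v$ for $v\in V$. For a rule $r$, define a function on the real univariate polynomials $g$ of degree at most $dk$ by
$$f_r(g)=\prod_{v\in X(r)}g(a_v).$$
This is a polynomial of degree at most $d$ in the $dk+1$ coefficients of $g$. So the functions $f_r$ span a space of dimension at most $K$.

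A *table* gives each $h\in V$ an ordered list of rules with head $h$, subject to two conditions:

- Within each list, the functions $f_r$ are linearly independent.
- Each variable lies in $X(r)$ for at most $\Lambda_i$ listed rules $r$.

In particular, lists have length at most $K$. The *profile* of a table is the vector $(\pi_y)_{y\in Y}$, where $\pi_y$ is the sum of $K+1-\mathrm{position}(r)$ over the listed rules $r$ with premise $y$. Among the tables with the largest number of listed rules, fix one for each profile that occurs, and call these *canonical*. They depend only on $i$ and $Y$. The entries of a profile sum to at most $dK^2n$, so there are at most $\binom{dK^2n+|Y|}{|Y|}$ canonical tables.

Associate with $E$ a canonical table that minimises
$$\sum_{y\in Y}w(y)\pi_y=\sum_{r\text{ listed}}\big(K+1-\mathrm{position}(r)\big)\,w(r).$$
This value depends only on the profile. So the table is optimal among all tables with the largest number of rules. In particular, its lists are sorted by nondecreasing weight. Let $W$ be the set of variables that attain the bound $\Lambda_i$. Then $W\subseteq V\setminus Y$ and $|W|\le dKn/\Lambda_i\le\alpha_in/2$.

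Let $r$ be any rule with $X(r)\cap W=\emptyset$. Then $f_r$ is a linear combination of the functions in the list of its head, as otherwise we could append $r$. Any rule $r'$ with a nonzero coefficient can be replaced by $r$, so $w(r')\le w(r)$ by optimality.

Now let $Q$ be a set of at most $dk$ variables that is disjoint from $X(r)$. Evaluate the combination at $g(\xi)=\prod_{v\in Q}(\xi-a_v)$. Since $f_r(g)\ne0$, one of these rules $r'$ has $X(r')\cap Q=\emptyset$. Repeat this $k$ times, with $Q$ the union of the sets $X(r')\setminus X(r)$ found so far. We obtain:

> (3) Among the rules of weight at most $w(r)$ in the list of the head of $r$, either one has $X(r')\subseteq X(r)$, or there are $k$ whose sets $X(r')\setminus X(r)$ are pairwise disjoint.

**Step 3: a random set against a fixed table.** Fix $i$, a set $Y$ with $|Y|\le\alpha_{i+1}n$, and a table. For an arbitrary $E\subseteq V$, define the following.

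- A listed rule $r$ is *exposed* if no earlier rule $r'$ in its list has $X(r')\subseteq E\cup X(r)$.
- An element $e\in E\setminus Y$ is *idle* if every exposed rule with premise $e$ has its head in $E$.
- A variable $h$ is *unlucky* if there are a set $Z$ with $|Z|\le d$ and an initial segment of the list of $h$ as follows. The segment contains $k$ rules with pairwise disjoint sets $X(r')\setminus Z$, but no rule with $X(r')\subseteq E\cup Z$.

Let $E$ be uniformly random. Only the intersection of $Z$ with the at most $dK$ variables in the sets $X(r')$ of the list matters. So $h$ is unlucky with probability at most $K(dK+1)^d(1-2^{-d})^k\le c/d$.

To count idle elements, write $E=E_1\cup E_2$, where each variable independently enters $E_1$ with probability $1/4$ and $E_2$ with probability $1/3$. The events "$r$ is exposed for $E_1$" and "$X(r)\subseteq E_1$" depend on disjoint sets of variables, so they are independent. Together they imply that $r$ is the first rule in its list with $X(r)\subseteq E_1$. Hence, in expectation, each list has at most $4^d$ rules exposed for $E_1$.

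Let $n_e$ count the rules $r$ exposed for $E_1$ with $e\in X(r)$. Then $\sum_e\mathbb E[n_e]\le d4^dn$. Every rule exposed for $E$ is exposed for $E_1$. So $e\notin Y$ is idle as soon as $E_2$ contains $e$ and the heads of these $n_e$ rules. By Jensen's inequality and $|V\setminus Y|\ge n/2$, the expected number of idle elements is at least
$$\sum_{e\notin Y}\mathbb E\big[3^{-1-n_e}\big]\ \ge\ \frac n2\,3^{-1-2d4^d}=4cn .$$

Thus $\Phi(E)=\#\text{idle}-d\cdot\#\text{unlucky}$ has mean at least $3cn$. Changing the membership of one variable $v$ affects exposure and unluckiness in at most $\Lambda_i$ lists. Each of them changes $\Phi$ by at most $dK+d$. As a head, $v$ affects at most $dK$ further elements, and it affects itself. So $\Phi$ changes by at most $D_i=4dK\Lambda_i$. The bounded differences inequality [16] gives
$$\Pr[\Phi(E)<2cn]\le\exp(-2c^2n/D_i^2).$$

The constant $D_i$ depends on $\alpha_i$, but not on $\alpha_{i+1}$. The number of choices of $Y$ and a canonical table is at most $2^{\tau n}$, where $\tau\to0$ as $\alpha_{i+1}\to0$. Choose $\alpha_{i+1}$ so that $2^{\tau}\le\exp(c^2/D_i^2)$. By a union bound, all but $O((2-\varepsilon)^n)$ sets $E$ satisfy $\Phi(E)\ge2cn$ for every $i<J$, every $Y$ and every canonical table. In particular, they do so for their own associated table.

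**Step 4: rerouting.** Take such an $E$ with its table. Consider an index $j$ such that $h_j$ is not unlucky and $X(r_j)\cap W=\emptyset$. The rules of weight at most $w(r_j)$ form an initial segment of the list of $h_j$. By (3), with $Z=X(r_j)$, this segment contains a rule $r'$ with $X(r')\subseteq E\cup X(r_j)$. Replace $r_j$ by the first such rule.

By (2), the premises of $r'$ lie in $E\cup\{h_1,\dots,h_{j-1}\}$, so the derivation remains valid. Being the first such rule, $r'$ is exposed. Its head $h_j$ is not in $E$, so none of its premises is idle.

By (1), at most $\#\text{unlucky}+cn/d$ rules are not replaced. They have at most $d\cdot\#\text{unlucky}+cn$ premises in total. Hence at least $\Phi(E)-cn\ge cn$ elements of $E$ are not premises in the new derivation. Deleting them from $E$ gives $E_0$. ∎

*Proof of Theorem 10.* Let $E$ be a minimal key of $M$ that is not an exception in Lemma 16, and take the corresponding $E_0$. Since $\mathrm{cl}(E)\setminus E\subseteq\mathrm{cl}(E_0)$, every element of $M\setminus\mathrm{cl}(E_0)$ lies in $E$. So $E_0\cup(M\setminus\mathrm{cl}(E_0))$ is a key contained in $E$, and by minimality it equals $E$. Thus $E_0$ determines $E$. Either $|E|\ge(1+c)n/2$ or $|E_0|\le(1-c)n/2$, and the bound on the number of minimal keys follows.

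For listing, first delete the variables of $\mathrm{cl}(\emptyset)$, which lie in no minimal key. If $M$ becomes empty, then $\emptyset$ is the only minimal key. Otherwise, add the rules $M\to v$ for all $v\notin M$. The keys of $M$ are then exactly the sets whose closure contains all variables. Bérczi et al. [2] list the minimal such sets with polynomial delay, for any set of rules. ∎
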